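# Forgery and Suppression of Ratings When the Whole Population Hides: Tight Bounds on the Gain from Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of a recommendation system can disguise her interests by forging some ratings and withholding others. Parra-Arnau, Rebollo-Monedero and Forné found the strategy that brings her profile closest, in Kullback–Leibler divergence, to the profile of the population, which they hold fixed. When many users adopt the technique, the population's profile moves with them. The average privacy risk is then a mutual information, and individually optimal strategies need not minimize it.

We determine how much is lost in the worst case, over all finite populations and all numbers of categories. Users have their own forgery and suppression rates, with averages at most $\rho$ and $\sigma$. They apply the individual strategy for $k$ rounds, each time against the latest aggregate profile. For $\rho\le1$ and $\sigma\le1/2$, the worst-case excess over the joint optimum is, up to absolute constants,
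$$\frac{\rho+\sigma}{k}+\sigma\ln\Big(1+\frac{\rho\ln(k+1)}{\sigma k}\Big).$$
At these rates, the largest possible gain from coordination over the original solution ($k=1$) is thus of order $\rho+\sigma$. For any fixed positive rates, the worst-case excess is asymptotic to $\frac{\rho}{1+\rho-\sigma}\cdot\frac{\ln k}{k}$, whereas with either mechanism alone it has order $1/k$.

**Index Terms.** Information privacy, user profiling, data perturbation, mutual information, alternating minimization, lower bounds.

## I. Introduction

Recommendation systems learn about their users from the items those users rate. Even without the scores, the histogram of categories in a rating history may single a person out. One defense, which needs no trusted party, is to rate some items of no interest and to leave some items of interest unrated.

Parra-Arnau, Rebollo-Monedero and Forné [1] formulated this defense as an optimization problem. They measure risk by the Kullback–Leibler (KL) divergence from the apparent profile of a user to that of the population, and they minimize it in closed form for given rates of forgery and suppression. Their formulation explicitly disregards the effect of the perturbation on the population's profile. Under that hypothesis their solution cannot be improved.

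The hypothesis may fail once the technique is widely used, because an attacker who aggregates ratings also aggregates forged ones. This gives users a new option. A minority with an unusual interest could be covered by the forgeries of a majority with budget to spare. No member of that majority has an individual reason to provide the cover, however, since doing so would make her unusual too. We ask how much coordination can gain, and how fast uncoordinated users recover that gain by following the crowd.

### A. Contribution and Plan of this Paper

We compare the jointly optimal strategy with the solution of [1], applied once or repeatedly, and prove matching bounds on the worst-case difference in risk. The bounds do not depend on the number of users, the number of categories or the smallest category probability.

- For fixed positive overall rates, the difference after $k$ rounds has order $(\ln k)/k$. The leading constant is exactly $\rho/(1+\rho-\sigma)$, the fraction of submitted ratings that are forged (Theorem 5).
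- With forgery alone or suppression alone, the order is $1/k$ (Theorem 6). Combining the two mechanisms helps an individual [1], but it slows down the population in the worst case.
- For $\rho\le1$ and $\sigma\le1/2$, we find the difference for every $k$ up to absolute constants, including the transition between these regimes (Theorem 8).

These results allow different users to have different rates, and the extremal populations depend on $k$. When the forged fraction is at most $1/3$, the order $(\ln k)/k$ already occurs with three users, three categories and common rates, in populations that could attain zero risk (Proposition 9).

Sec. II discusses earlier work, and Sec. III formulates the problem. Sec. IV contains the analysis and a numerical example. Sec. V concludes.

## II. State of the Art

Optimal forgery alone is studied in [2], and optimal suppression alone in [3]. Like [1], both use a fixed reference. Cooperation between users is considered in [4], through the exchange of queries. The solution of [1] clips a likelihood ratio at two levels, a structure that goes back to Huber's robust tests [5].

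Minimizing mutual information under a distortion constraint is an established approach to private data release; see, for example, [6]. Fauß and Zoubir [7] give optimality conditions and iterative algorithms for minimizing convex functionals of several distributions under band constraints. We make no claim of novelty for the convex program that defines our joint optimum.

Repeated use of the strategy of [1] is an instance of the alternating minimization of Csiszár and Tusnády [8], whose theory already gives convergence to the joint optimum. A telescoping argument going back to Arimoto [9], stated in general form in [10, Thm. 2.3], gives error $O(1/k)$ on each fixed instance. In our notation it yields $\mathrm D(p^\circ\|p)/k$, where $p^\circ$ is an optimal aggregate profile. When both rates are positive, this constant admits no bound in terms of the rates. We use the same telescoping argument, together with the familiar device of comparing against an approximate minimizer.

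Similar rates arise for Sinkhorn's algorithm. Wang proved an $O((\ln k)/k)$ bound for asymptotically scalable instances [11] and then removed the logarithm by a local analysis [12]. The slow growth of an initially small entry, which drives our mixed examples, also appears in He's lower bounds for that algorithm [13]. Those results concern a different iteration. To our knowledge, neither the population-independent upper bounds below nor the matching lower bounds were known.

## III. Forgery and Suppression of Ratings in a Population

Logarithms are natural. For vectors, $|x|$ is the $\ell_1$ norm, $x\wedge y$ is the componentwise minimum, and inequalities are componentwise.

### A. User Profiles and Adversary Model

A *population* is a finite set of users. User $u$ holds a share $w_u>0$ of the genuine ratings, with $\sum_u w_u=1$. She has a profile $q_u$, which is a distribution on a finite set of categories, a forgery rate $\rho_u\ge0$ and a suppression rate $\sigma_u\in[0,1)$. Users who ignore the technique have both rates zero. We assume that $p=\sum_uw_uq_u$ is positive, although individual profiles may contain zeros.

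As in [1], the attacker takes apparent profiles at face value. User $u$ may display any distribution
$$t=\frac{q_u+r-s}{a_u},\qquad a_u=1+\rho_u-\sigma_u,$$
where $r,s\ge0$, $|r|=\rho_u$ and $|s|=\sigma_u$. Put $g_u=q_u/a_u$ and $c_u=\rho_u/a_u$. Unused budget can be spent on forgeries and suppressions that cancel, so $t$ is attainable exactly when $|(t-g_u)^+|\le c_u$. The feasible set is therefore the polytope
$$B_u=\{t\ge0:\ |t|=1,\ |t\wedge g_u|\ge1-c_u\},$$
which contains $q_u$.

The *overall rates* are $\rho=\sum_uw_u\rho_u$ and $\sigma=\sum_uw_u\sigma_u$. Throughout,
$$a=1+\rho-\sigma,\qquad c=\rho/a.$$
User $u$ contributes a share $w_ua_u/a$ of the submitted ratings. We write $\mathbb E$, or a bar, for the average over users with these weights. For any $t_u\in B_u$,
$$\bar g=p/a,\qquad \mathbb E\,c_u=c,\qquad \mathbb E\,|(g_u-t_u)^+|\le\sigma/a. \tag{1}$$

### B. Measuring the Privacy of a Population

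The population's profile as seen by the attacker is $\bar t$. Averaging the risk measure of [1] with this reference gives
$$I(t)=\mathbb E\,\mathrm D(t_u\|\bar t),$$
the mutual information between the author and the category of a random submitted rating. Let $I^*$ be its minimum over all $t_u\in B_u$. We fix a minimizer $t^\circ$ and write $p^\circ=\mathbb E\,t_u^\circ$.

For a positive distribution $\pi$, the *best response* of $u$ is the unique minimizer of $\mathrm D(\cdot\|\pi)$ on $B_u$. This is the problem solved in [1]. Define
$$F(\pi)=\mathbb E\min_{t\in B_u}\mathrm D(t\|\pi).$$
Thus $F(p)$ is the average of the optimal risks computed in [1].

### C. Formulation of the Gain from Coordination

Start from $p^0=p$. In round $k\ge1$, each user displays her best response $t_u^k$ to $p^{k-1}$, and we set
$$p^k=\mathbb E\,t_u^k,\qquad I_k=I(t^k).$$
A round may be read as a new period of rating activity with unchanged interests. The first round is the proposal of [1].

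The identity
$$\mathbb E\,\mathrm D(t_u\|\pi)=I(t)+\mathrm D(\bar t\|\pi) \tag{2}$$
gives $I^*\le F(\pi)$ for every positive $\pi$, and
$$F(p^k)\le I_k\le F(p^{k-1}). \tag{3}$$
We study the *coordination gap*
$$G_k(\rho,\sigma)=\sup\,(I_k-I^*),$$
where the supremum is over all populations, on any number of categories, whose overall rates are at most $\rho\ge0$ and $\sigma\in[0,1)$.

## IV. Tight Bounds on the Coordination Gap

We write $d(x,y)=x\ln(x/y)-x+y\ge0$. For a nonnegative quantity $x$ depending on the user, let
$$\operatorname{Ent}(x)=\mathbb E[x\ln(x/\bar x)]=\mathbb E\,d(x,\bar x).$$
Then $I(t)=\sum_j\operatorname{Ent}(t_j)$, where $t_j$ stands for $u\mapsto t_{uj}$. A logarithm multiplied by zero counts as zero.

### A. Upper Bound for Arbitrary Rates

Our first bound, Theorem 3, rests on two lemmas. The first collects what we need about the individual solution. Its part (ii) is implicit in [1, Prop. 5] for positive profiles.

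**Lemma 1 (Best Responses).** *Let $t$ be the best response of $u$ to $\pi>0$, and let $\phi=\min_jt_j/\pi_j\le1$.*

*(i) If $x\ge0$, $|x|\le1$ and $|x\wedge g_u|\ge1-c_u$, then $x$ vanishes wherever $t$ does, and*
$$\mathrm D(t\|\pi)\le\sum_jx_j\ln\frac{t_j}{\pi_j}.$$

*(ii) If $t_j>g_{uj}$, then $t_j=\phi\pi_j$.*

*Proof:* Add the missing mass $1-|x|$ to a category attaining $\phi$. The resulting distribution $x'$ belongs to $B_u$. The Pythagorean inequality for KL projections onto convex sets [14, Thm. 2.2] states that
$$\mathrm D(x'\|\pi)\ge\mathrm D(x'\|t)+\mathrm D(t\|\pi).$$
Hence $x'$ vanishes wherever $t$ does, and $\mathrm D(t\|\pi)\le\sum_jx'_j\ln(t_j/\pi_j)$. The added mass contributes a nonpositive term, which proves (i).

If (ii) failed, we could move a little mass from $j$ to a category attaining $\phi$. This would decrease the divergence without decreasing $|t\wedge g_u|$. ∎

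Taking $x=q_u$ in (i) shows inductively that every $p^k$ is positive, so all rounds are well defined.

The joint optimum may inflate a rare category by an arbitrarily large factor. The next lemma shows that large factors bring little benefit.

**Lemma 2 (Truncation).** *For each $K\ge1$ there are vectors $x_u\ge0$ and a number $\tau\in[0,c]$ such that, with $m=\mathbb E\,x_u$ and $J=\sum_j\operatorname{Ent}(x_j)$:*

*(i) $|x_u|\le1$, $|x_u\wedge g_u|\ge1-c_u$ and $|m|=1-\tau$;*

*(ii) $J\le I^*+\tau\,(1+\ln(1+K))/K$;*

*(iii) $\sum_jm_j\ln(m_j/p_j)\le(c-\tau)(1+\ln(1+K))+\ln\frac1{1-\sigma}$;*

*(iv) $m\le(1+K)p/a$ and $|m-p|\le2(\rho+\sigma)/a$.*

*Proof:* Choose $0\le h_u\le t^\circ_u\wedge g_u$ with $|h_u|=1-c_u$, and put $f_u=t_u^\circ-h_u$. These are the genuine and forged parts of $t_u^\circ$. By (1), $|\bar f|=c$ and $\bar h\le p/a$. Define
$$T=\{j:\bar f_j>K\bar h_j\},\qquad\tau=\sum_{j\in T}\bar f_j.$$
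Let $x_{uj}=h_{uj}$ for $j\in T$, and $x_{uj}=t^\circ_{uj}$ otherwise. Part (i) follows from $h_u\le x_u\le t_u^\circ$.

For (ii), fix $j\in T$ and omit this index. The inequalities $(h+f)\ln(h+f)\ge h\ln h+f\ln f$ and $\mathbb E[f\ln f]\ge\bar f\ln\bar f$ give
$$\operatorname{Ent}(h)-\operatorname{Ent}(h+f)\le\bar h\ln\Big(1+\frac{\bar f}{\bar h}\Big)+\bar f\ln\Big(1+\frac{\bar h}{\bar f}\Big)\le\bar f\,\frac{\ln(1+K)+1}{K}.$$
The last step uses that $\ln(1+y)/y$ is decreasing. Summing over $T$ proves (ii).

For (iii), note that $p\ge a\bar h\ge(1-\sigma)\bar h$. The term $m_j\ln(m_j/\bar h_j)$ vanishes on $T$. Off $T$ it equals
$$(\bar h_j+\bar f_j)\ln(1+\bar f_j/\bar h_j)\le\bar f_j\,(1+\ln(1+K)).$$
Summing, and using $|m|\le1$, proves (iii).

Finally, $m\le(1+K)\bar h$, and
$$|m-p|\le|m-\bar h|+|\bar h-p/a|+|p/a-p|\le\frac{\rho+\sigma+|\rho-\sigma|}{a}.$$
This proves (iv). ∎

**Theorem 3.** *For every population with overall rates $\rho,\sigma$ and every $k\ge1$,*
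$$I_k-I^*\le F(p^{k-1})-I^*\le\frac1k\Big(c\,\big(2+\ln(k+1)\big)+\ln\frac1{1-\sigma}\Big).$$
*The right-hand side also bounds $G_k(\rho,\sigma)$.*

*Proof:* Apply Lemma 2 with $K=k$. In round $i$, the log-sum inequality gives, for each category,
$$\mathbb E\Big[x_{uj}\ln\frac{t^i_{uj}}{p_j^{i-1}}\Big]-\operatorname{Ent}(x_j)\le m_j\ln\frac{p_j^i}{p_j^{i-1}}. \tag{4}$$
By Lemma 1(i), the left-hand sides sum over $j$ to at least $F(p^{i-1})-J$. Sum also over $i=1,\dots,k$, and use the monotonicity in (3):
$$k\,\big(F(p^{k-1})-J\big)\le\sum_jm_j\ln\frac{p_j^k}{p_j}\le\tau+\sum_jm_j\ln\frac{m_j}{p_j}.$$
Here the second step uses $m_j\ln(p_j^k/m_j)\le p_j^k-m_j$. Lemma 2(ii) and (iii), with $\tau\le c$, give the stated bound. It is nondecreasing in both rates, so it applies to $G_k$. ∎

### B. Populations That Adapt Slowly

We now show that both the logarithm and its coefficient are necessary. In our construction a majority can imitate the current reference exactly, while a minority slowly increases the weight of one rare category.

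**Lemma 4 (Slow Growth).** *Let $\rho,\xi>0$ and $0<\delta\le\sigma$, with $\delta<1/2$. Define*
$$b=\frac{\rho}{a+\delta},\qquad\theta=\frac{\delta}{\delta+(1-2\delta)(a+\delta)},\qquad Z=\delta e^{k\theta\xi}.$$
*If $Z\le b$, then*
$$G_k(\rho,\sigma)\ge\theta\ln\frac{1+\xi b}{1+\xi Z}.$$

*Proof:* By approximating $\xi$ from below, we may assume that $1+\xi=N/\ell$ for integers $N>\ell\ge1$. The categories are $0,1,\dots,N$. The users are as follows.

- One majority user has share $1-2\delta$, rates $(\rho,\sigma-\delta)$, and the uniform profile on $\{1,\dots,N\}$.
- For each of the $N$ cyclic intervals $S\subset\{1,\dots,N\}$ of length $\ell$, one minority user has share $2\delta/N$ and rates $(0,1/2)$. Half of her profile lies on category $0$, and the other half is uniform on $S$.

The overall rates are at most $\rho$ and $\sigma$. The minority submits a fraction $\theta$ of all ratings. Write
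$$\pi(z)=\Big(z,\frac{1-z}N,\dots,\frac{1-z}N\Big),$$
so that $p=\pi(\delta)$.

Let $0<z\le b$. The majority user has $c_u=b$ and
$$|\pi(z)\wedge g_u|=\min\{1-z,1/a_u\}\ge1-b.$$
Her best response is therefore $\pi(z)$ itself.

A minority user can display exactly the distributions supported on $\{0\}\cup S$ that put at most $1/\ell$ on each element of $S$. Her best response is thus $\pi(z)$ conditioned on $\{0\}\cup S$. This set has probability $(1+\xi z)/(1+\xi)$, whence
$$F(\pi(z))=\theta\ln\frac{1+\xi}{1+\xi z}.$$

By symmetry, $p^i=\pi(z_i)$ for some $z_i$. As long as $z_i\le b$,
$$z_{i+1}=z_i\Big(1-\theta+\theta\frac{1+\xi}{1+\xi z_i}\Big)\le z_ie^{\theta\xi}.$$
Induction gives $z_i\le\delta e^{i\theta\xi}\le b$ for $i\le k$. Consequently $I_k\ge F(p^k)\ge F(\pi(Z))$, while $I^*\le F(\pi(b))$. ∎

**Theorem 5 (Mixed Strategies).** *Fix $\rho>0$ and $0<\sigma<1$. As $k\to\infty$,*
$$G_k(\rho,\sigma)=\frac{\rho}{1+\rho-\sigma}\cdot\frac{\ln k}{k}+O\Big(\frac{\ln\ln k}{k}\Big),$$
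*where the implied constant depends on the rates.*

*Proof:* Theorem 3 gives the upper bound. In Lemma 4, take $\delta=(\ln k)^2/k$ and choose $\xi$ so that $k\theta\xi=\ln k-3\ln\ln k$. Then
$$\theta=\Theta(\delta),\qquad \xi=O(1/\ln k),\qquad Z=1/\ln k,\qquad b=c-O(\delta).$$
The lemma applies for large $k$ and yields
$$G_k(\rho,\sigma)\ge\frac{\theta\xi\,(b-Z)}{1+\xi}=\frac{c\ln k-O(\ln\ln k)}{k}.\qquad∎$$

The construction explains the logarithm. The majority could raise the rare category to a weight of about $c$ at once, but it only copies what it sees. The minority suppresses almost all of its ratings in that category, and so hides its own need for cover. The category then grows only in proportion to its current weight, and it must grow by a factor of nearly $k$.

### C. Pure Strategies

With a single mechanism the logarithm disappears. For suppression this is contained in Theorem 3. For forgery it follows from a triangle inequality satisfied by best responses, which lets us reverse the divergence in the classical bound.

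**Theorem 6 (Pure Strategies).** *For $k\ge1$, $\rho\ge0$ and $0\le\sigma<1$,*
$$\frac{\rho}{e(1+\rho)(k+1+\rho)}\le G_k(\rho,0)\le\frac{\ln(1+\rho)}k,$$
$$\frac{\sigma}{e(k+2)}\le G_k(0,\sigma)\le\frac1k\ln\frac1{1-\sigma}.$$

*Proof:* We first prove the upper bound for forgery, and then give two examples.

Without suppression, $B_u$ consists of the distributions $t\ge g_u$. In particular, $p^\circ\ge p/(1+\rho)>0$. We claim that the best response $t$ of $u$ to $\pi$ satisfies
$$\mathrm D(t\|p^\circ)\le\mathrm D(t_u^\circ\|p^\circ)+\mathrm D(\pi\|p^\circ). \tag{5}$$
If $\rho_u=0$, then $t=t_u^\circ$ and (5) is clear. Otherwise some $t_j$ exceeds $g_{uj}$, and Lemma 1(ii) gives $\phi>0$. The same lemma gives
$$\phi\pi_j\le t_j\le\max\{\phi\pi_j,t^\circ_{uj}\}.$$
Thus $t_j$ lies between $\phi\pi_j$ and $t^\circ_{uj}$. Since $d$ is nonnegative and convex in its first argument,
$$d(t_j,\phi p_j^\circ)\le d(t^\circ_{uj},\phi p_j^\circ)+d(\phi\pi_j,\phi p_j^\circ).$$
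On summing over $j$, a term $\phi-1-\ln\phi$ cancels from the two sides. The last sum equals $\phi\,\mathrm D(\pi\|p^\circ)$, which proves (5).

Averaging (5) and applying (2), we obtain
$$I_i-I^*\le\mathrm D(p^{i-1}\|p^\circ)-\mathrm D(p^i\|p^\circ).$$
Since $I_i$ is nonincreasing, $k(I_k-I^*)\le\mathrm D(p\|p^\circ)\le\ln(1+\rho)$.

For the lower bounds we may assume that the rate in question is positive. Both examples have two users and two categories, and we write $p^i=(z_i,1-z_i)$. The minority user has profile $(1,0)$, does not forge, and submits a fraction $\theta$ of the ratings. Whenever the majority user can display $(z,1-z)$, this reference has $F=-\theta\ln z$, and the next value of $z$ is $z+\theta(1-z)$.

For forgery, let $a=1+\rho$ and $\theta=c/(e(k+a))$. Give the minority the genuine share $a\theta$ and zero rates. Give the majority the profile $(0,1)$ and the forgery rate $\rho/(1-a\theta)$. The overall rate is $\rho$, and the majority can display every $z\le c$. Induction gives $z_i\le(a+i)\theta\le c/e$ for $i\le k$. Therefore
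$$I_k-I^*\ge\theta\ln(c/z_k)\ge\theta.$$

For suppression, give both users the rates $(0,\sigma)$, and let $\theta=1/(k+2)$. The majority has profile $(1-\sigma,\sigma)$ and can display every $z\ge1-\sigma$. Both users can display $(1,0)$, so $I^*=0$. On the other hand,
$$I_k\ge-\theta\ln z_k\ge\theta(1-z_k)=\theta\sigma(1-\theta)^{k+1}\ge\frac{\sigma}{e(k+2)}.\qquad∎$$

For pure suppression, the largest improvement over the value $F(p)$ of [1] can be found exactly. Take $N$ users with equal shares and rates $(0,\sigma)$. Each has mass $1-\sigma$ on a common category and mass $\sigma$ on a category of her own. Her best response is $p$ conditioned on these two categories, so $F(p)=-\ln(1-\sigma+\sigma/N)$, whereas $I^*=0$. Together with Theorem 3, this shows that the supremum of $F(p)-I^*$ is $\ln\frac1{1-\sigma}$.

### D. Case of Moderate Forgery and Suppression

Theorems 5 and 6 show that the order of convergence changes at $\sigma=0$. To describe the transition, we refine (4) by charging the slow growth of a category to the ratings suppressed in it. In this subsection, $L=\ln(k+1)$.

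**Lemma 7.** *Suppose that the overall rates satisfy $\rho\le1$ and $\sigma\le1/2$. For every $0<\kappa\le1/4$,*
$$F(p^{k-1})-I^*\le\frac{(\rho+\sigma)(256+32\kappa L)}k+2\sigma\ln\frac1\kappa.$$

*Proof:* We bound the contribution of one category in one round in two ways. We then merge the two bounds into an integral that telescopes.

Note that $1/2\le a\le2$. Apply Lemma 2 with $K=k^2$, so that $J\le I^*+4\rho/k$. Fix a round $i$ and a category $j$. Omitting these indices and the user index, write
$$\pi=p_j^{i-1},\qquad\pi^+=p_j^i,\qquad\lambda=t/\pi,\qquad s=(g-t)^+.$$
Let $\tilde x=\min\{x,g\}$ if $\lambda>1$, and $\tilde x=x$ otherwise. Define
$$\Gamma=\mathbb E[\tilde x\ln\lambda]-\operatorname{Ent}(x)-(\pi^+-\pi).$$
The vectors $\tilde x_u$ satisfy the hypotheses of Lemma 1(i), and the differences $\pi^+-\pi$ sum to zero over the categories. Hence
$$F(p^{i-1})-J\le\sum_j\Gamma_j. \tag{6}$$

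*First bound.* Since $\tilde x\ln\lambda\le x\ln\lambda$, inequality (4) gives
$$\Gamma\le\int_\pi^{\pi^+}\Big(\frac my-1\Big)dy. \tag{7}$$

*Second bound.* Suppose that $\pi\le m/16$. Then
$$W:=\pi\big(1+\ln(m/\pi)\big)+\kappa m\le m.$$
We claim that every user satisfies
$$\tilde x\ln\lambda-d(x,m)\le(\lambda-1)W+s\ln(1/\kappa). \tag{8}$$
We use the inequality $x\ln y-d(x,m)\le m(y-1)$, which restates $d(x,my)\ge0$. For $\lambda\le1$ it proves (8) directly, because $W\le m$.

If $\lambda>1$, Lemma 1(ii) gives $t\le g$, so $g=\lambda\pi+s$. Let $y_0$ be the point of $[1,\lambda]$ closest to $g/m$. From $\tilde x\ln\lambda\le x\ln y_0+g\ln(\lambda/y_0)$ we obtain
$$\tilde x\ln\lambda-d(x,m)\le m(y_0-1)+g\ln\frac\lambda{y_0}=\int_1^\lambda\min\{m,g/y\}\,dy.$$
The integrand is at most
$$\min\{m,\lambda\pi/y\}+\kappa m+\big(\min\{m,s/y\}-\kappa m\big)^+.$$
The first term is nonincreasing in $y$. Its mean on $[1,\lambda]$ is thus at most its mean on $(0,\lambda]$, which is $\pi(1+\ln(m/\pi))$. The third term has integral $s\ln(1/\kappa)$ over $(0,\infty)$. This proves (8).

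Since $\mathbb E\lambda=\pi^+/\pi$, averaging (8) yields
$$\Gamma\le(\pi^+-\pi)\Big(\ln\frac m\pi+\frac{\kappa m}\pi\Big)+\bar s\ln\frac1\kappa. \tag{9}$$

*Merging the bounds.* Let $\Omega=[4p,m/16]$, which is empty if $m<64p$. Define
$$\tilde\omega(y)=\ln\frac{2m}y+\frac{2\kappa m}y,\qquad
\omega(y)=\begin{cases}\tilde\omega(y),&y\in\Omega,\\ m/y-1,&y\notin\Omega.\end{cases}$$
For $0<y\le m/8$ we have $\tilde\omega(y)\le m/y-1$, because $\ln(2Y)\le Y/2-1$ for $Y\ge8$. We claim that in every round
$$\Gamma\le\int_\pi^{\pi^+}\omega(y)\,dy+\bar s\ln\frac1\kappa. \tag{10}$$
If $\pi^+\le\pi$, this follows from (7) and $\omega(y)\le m/y-1$. It also follows from (7) if $\pi^+>\pi$ and $[\pi,\pi^+]$ misses $\Omega$.

In the remaining case, $\pi^+\ge4p$ and $\pi\le m/16$. Lemma 1(ii) gives $t\le\pi+g$, so $\pi^+\le\pi+2p$ by (1). Hence $\pi\ge2p$ and $\pi^+\le2\pi\le m/8$. For every $y\in[\pi,\pi^+]$ it follows that
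$$\ln\frac m\pi+\frac{\kappa m}\pi\le\tilde\omega(y)\le\omega(y).$$
Now (9) implies (10).

*Summation.* Over $k$ rounds, the integrals in (10) add up to the integral of $\omega$ from $p$ to $p^k$. This is at most $\int_p^m\omega$, since $\omega$ is nonnegative below $m$ and nonpositive above it.

If $m<64p$, then $|\omega|\le63$ between $p$ and $m$. If $m\ge64p$, we split the integral at $4p$ and $m/16$. Using $m\le2(1+K)p$, we find
$$\int_p^m\omega\le m\ln4+m\ln16+\frac m{16}(1+\ln32)+2\kappa m\ln(1+K)\le m(5+4\kappa L),$$
and here $m\le2(m-p)$. In both cases,
$$\int_p^m\omega\le(63+8\kappa L)\,|m-p|.$$
Finally, sum over the categories. Lemma 2(iv) gives $\sum_j|m_j-p_j|\le4(\rho+\sigma)$, and (1) gives $\sum_j\bar s_j\le2\sigma$ in each round. By (3), (6) and (10),
$$k\big(F(p^{k-1})-J\big)\le(\rho+\sigma)(252+32\kappa L)+2k\sigma\ln(1/\kappa).$$
The bound on $J$ completes the proof. ∎

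**Theorem 8 (Uniform Characterization).** *There are absolute constants $C_1,C_2>0$ such that, for all $k\ge1$, $0\le\rho\le1$ and $0\le\sigma\le1/2$,*
$$C_1H_k\le G_k(\rho,\sigma)\le C_2H_k,\qquad H_k=\frac{\rho+\sigma}k+\sigma\ln\Big(1+\frac{\rho\ln(k+1)}{\sigma k}\Big).$$
*The last term is read as zero when $\sigma=0$.*

*Proof:* All implied constants in this proof are absolute. For $\sigma>0$, put $\Lambda=\rho L/(\sigma k)$.

We begin with the upper bound. As $H_k$ is nondecreasing in both rates, it suffices to consider populations with overall rates exactly $\rho$ and $\sigma$. Theorem 6 covers $\sigma=0$.

If $\Lambda<4$, Theorem 3 gives the bound $O((\rho+\sigma)/k+\sigma\Lambda)$. This is $O(H_k)$ because $\Lambda\le3\ln(1+\Lambda)$. If $\Lambda\ge4$, then $\sigma\le\rho$, and Lemma 7 with $\kappa=1/\Lambda$ gives
$$I_k-I^*\le256\,\frac{\rho+\sigma}k+64\sigma+2\sigma\ln\Lambda=O(H_k).$$

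For the lower bound, Theorem 6 gives $G_k\ge\max\{\rho,\sigma\}/(6ek)$. It remains to show that $\sigma\ln(1+\Lambda)=O(G_k)$ when $\rho,\sigma>0$. Choose $k_0$ so that $L\sqrt{k+1}/k\le1/20$ for all $k\ge k_0$. For $k<k_0$ we are done, since $\sigma\ln(1+\Lambda)\le\rho L/k=O(\rho/k)$.

For $k\ge k_0$, let $M=\max\{\Lambda,1\}$. In Lemma 4, take $\delta=\rho L/(kM)\le\min\{\sigma,1/20\}$ and choose $\xi$ so that $k\theta\xi=L/2$. Then $\delta/2\le\theta\le2\delta$, $b\ge\rho/2$ and $Z=\delta\sqrt{k+1}\le\rho/20$, so the lemma applies. Moreover,
$$\xi b\ge\frac M8,\qquad\xi Z\le\frac{L\sqrt{k+1}}k\le\frac1{20}<\frac12\ln\frac98.$$
It follows that
$$G_k\ge\frac\theta2\ln\Big(1+\frac M8\Big)\ge\frac\delta{32}\ln(1+M).$$
If $\Lambda\ge1$, the right-hand side is $\sigma\ln(1+\Lambda)/32$. Otherwise it is $\sigma\Lambda(\ln2)/32$, and $\Lambda\ge\ln(1+\Lambda)$. ∎

For $k=1$, the theorem gives $G_1=\Theta(\rho+\sigma)$. At moderate rates, this is how far any coordinated choice of strategies can improve on [1]. The overall rates include non-adopters, so the bound also quantifies the idea in [1] that the population effect is small when adoption is low.

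### E. Common Rates

The experiments of [1] give all participating users the same rates. The logarithm persists under that restriction, even when perfect privacy is attainable.

**Proposition 9.** *Fix $\rho>0$ and $0<\sigma<1$ with $c\le1/3$, and let $\zeta=\min\{\rho,\sigma\}/a$. For each sufficiently large $k$ there is a population of three users on three categories, all with rates $(\rho,\sigma)$, such that*
$$I^*=0\qquad\text{and}\qquad I_k\ge(1-o(1))\,\frac{\zeta\ln k}{2k}.$$

*Proof:* One user has share $1-\theta$ and profile $(0,\frac12,\frac12)$. A second has share $\theta/2$ and profile $ag$, where
$$g=\Big(\frac\sigma a,\ \frac{1+\zeta}2,\ \frac{1-\zeta}2-c\Big).$$
This is a valid profile, since $\zeta\le c\le1/3$ and $|g|=1/a$. The third user is a copy of the second with the last two categories exchanged. Writing $\pi(z)=(z,\frac{1-z}2,\frac{1-z}2)$, we have $p=\pi(\theta\sigma)$.

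Let $0<z\le\zeta$. As in Lemma 4, the first user can display $\pi(z)$. Every feasible profile of the second user satisfies $t_3\le g_3+c=(1-\zeta)/2$. The KL projection of $\pi(z)$ onto this half-space is
$$t=\Big(\chi z,\ \chi\frac{1-z}2,\ \frac{1-\zeta}2\Big),\qquad\chi=\frac{1+\zeta}{1+z}.$$
It is feasible, because $t_1\le\zeta\le g_1$, $t_2\le g_2$ and $t_3-g_3=c$. It is therefore her best response. At $z=\zeta$ all three users display $\pi(\zeta)$, so $I^*=0$.

Pinsker's inequality gives $F(\pi(z))\ge\theta(\zeta-z)^2/2$. By symmetry $p^i=\pi(z_i)$, and while $z_i\le\zeta$,
$$z_{i+1}=z_i\big(1+\theta(\chi-1)\big)\le z_i(1+\theta\zeta).$$
Choose $\theta=(\ln k-2\ln\ln k)/(\zeta k)$. For large $k$, induction gives $z_i\le\theta\sigma e^{k\theta\zeta}=O(1/\ln k)$ for all $i\le k$. The claim follows from $I_k\ge F(p^k)$. ∎

All our lower bounds on $I_k-I^*$ remain valid if the reference in each round is any convex combination of the earlier aggregates, such as a cumulative histogram. Such a reference stays in the one-parameter family used in each proof. The same inductive estimates then apply, and $I_k\ge F(p^k)$ still holds.

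### F. Numerical Example

Take $\rho=\sigma=0.15$ and $\theta=0.1$ in the construction of Proposition 9. The majority has profile $(0,0.5,0.5)$. The minority profiles are $(0.15,0.575,0.275)$ and $(0.15,0.275,0.575)$, so $p=(0.015,0.4925,0.4925)$.

Under the strategy of [1], the majority displays $p$. The first minority user displays approximately $(0.017,0.558,0.425)$, which exhausts both her budgets and leaves her with positive risk. With the same rates, everyone could display $(0.15,0.425,0.425)$ and have zero risk.

Without coordination, the weight of the first category grows by at most 1.5% per round. After 100 rounds it is still below $0.07$, less than half of the weight needed.

## V. Conclusion

The strategy of [1] is optimal for one user facing a fixed population. When the population's profile responds to its members, coordination can lower the average risk further. At moderate rates the largest possible gain is of order $\rho+\sigma$, and in some populations coordination removes the risk entirely.

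Users who keep applying the individual strategy recover this gain at a rate that is independent of the size of the population and of the number of categories. The worst-case excess has order $1/k$ under either pure strategy. With both mechanisms it is asymptotic to $(\ln k)/k$ times the fraction of forged ratings.

We have not determined the exact constants in Theorem 6. It also remains open how much faster a population could converge if a coordinator, seeing only aggregate histograms, were free to announce arbitrary reference profiles.
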